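\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\nil}{\mathbf{nil}}

\begin{document}
\title{Probabilistic Diffusion Auctions as Random Posted Prices: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Probabilistic Diffusion Auctions as Random Posted Prices}
\institute{}
\maketitle

\begin{abstract}
In a diffusion auction, buyers bid for an item and choose which of their neighbors in a social network to tell about the sale. Zhang, Li, Cao, Huang, and Wang recently introduced the mechanism $f$-PDM, which orders the buyers by a random map $f$ and then holds a lottery. They considered risk-neutral buyers with valuations in $[0,1]$. For every incentive diffusion map $f$, they proved that $f$-PDM is individually rational, incentive compatible, weakly budget balanced, and $(\frac{1}{2\delta},\delta)$-efficient for all $\delta\in(0,1)$, and that it is Sybil-proof if $f$ is a Sybil-proof map. We give a short, self-contained proof of this theorem in the same generality. In expectation, the lottery is a sale at one uniformly random price to the first buyer who accepts it. Once the price is fixed, a single inequality covers false bids, withheld invitations, and Sybil identities, and the welfare bound takes one line.
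\keywords{Diffusion Auction \and Mechanism Design \and Posted Price \and Sybil-proofness}
\end{abstract}

\section{Introduction}

In the diffusion auctions of Li et al.~\cite{idm}, a seller knows only a few buyers and depends on them to invite the rest. Every invited neighbor is a possible competitor, so incentive compatibility (IC) is a condition on invitations as well as on bids. One also asks for individual rationality (IR), for weak budget balance (WBB), and, where accounts are easy to create, for Sybil-proofness (SP).

Zhang et al.~\cite{pdm} showed that, for bounded valuations, these requirements are compatible with a welfare guarantee that does not depend on the network. Their probabilistic diffusion mechanism (PDM) works on paths, and its extension $f$-PDM works on all networks. Both are given by formulas: a winning probability is a difference of two bids, a price is an average of two bids, and one buyer pays half the square of a bid. The analysis then computes with these formulas. This suggests a question.
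\begin{center}
\em Is there one simple selling procedure behind all three formulas?
\end{center}
There is. The three quantities are the length of an interval of prices, the midpoint of that interval, and the expected revenue from a uniformly random price. We fix this price before analyzing incentives, and the computations are no longer needed.

\subsection{Related Work}

The information diffusion mechanism~\cite{idm} and its generalizations~\cite{cdm} are IR, IC, and WBB. Full efficiency cannot be added to these properties~\cite{ic}. Chen et al.~\cite{sybil} formulated Sybil attacks on diffusion auctions and designed mechanisms that resist them. The closest work is that of Zhang et al.~\cite{pdm}. The mechanism $f$-PDM, the classes of maps, and Theorem~\ref{thm:main} are theirs, and their proof is the only earlier one we know of.

Our main tool is classical. Becker, DeGroot, and Marschak~\cite{bdm} elicit a valuation by comparing it with a random price. Hagerty and Rogerson~\cite{hr} showed that dominant-strategy mechanisms for bilateral trade that are ex-post IR and budget balanced are essentially random posted prices. On networks, T.~Zhang et al.~\cite{fixed} posted a separate price in each branch of a tree, with the aim of raising revenue under uniform priors, and Liu et al.~\cite{resale} organized a diffusion auction as a sequence of resales. What we add is the identification of $f$-PDM, including its extra charge, with a resale at a single random price, and the proof that results from it.

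\subsection{Our contributions}

\begin{enumerate}[label=\arabic*)]
\item We prove the main theorem of~\cite{pdm} (Theorem~\ref{thm:main}) for the same mechanism, under the same conditions on $f$, and with the same constants. The proof has two short lemmas and relies on no outside result. It needs no separate treatment of paths. Table~\ref{tab} lists what it replaces.
\item We apply the same argument to three variants. Another price distribution gives a mechanism that is $(\ln\frac1\delta,\delta)$-efficient for a prescribed $\delta$. We also recover two further results of~\cite{pdm}: collusion-proofness of a modified breadth-first mechanism, against connected cartels of participants with a common valuation, and the guarantees of the multi-unit mechanism MUPDM, whose welfare bound needs at least as many neighbors of the seller as items.
\end{enumerate}

\begin{table}[t]
\centering
\caption{The steps of the original proof and their replacements.}
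\label{tab}
\begin{tabular}{p{0.2\textwidth}@{\quad}p{0.42\textwidth}@{\quad}p{0.28\textwidth}}
\toprule
 & \textbf{Zhang et al.~\cite{pdm}} & \textbf{At a fixed price} \\
\midrule
Bids and Sybil identities on a path & Three cases, with quadratic utilities maximized by differentiation (Thm.~1) & Inequality~\eqref{eq:key} \\
IR & An estimate for a quadratic (Lemma~1) & Equality in~\eqref{eq:key} \\
Invitations & Sort the bids, group the predecessor sets, and compare weighted sums (Thm.~2) & Expectation of~\eqref{eq:key} \\
Welfare & Reduce to increasing bids and telescope (Thm.~4) & An accepting buyer values the item at the price or more \\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:var} treats the variants, which the main proof does not use. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

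We use the model of~\cite{pdm}. A seller $s$ has one item and invites a set $r_s$ of buyers from a finite set $N$. Buyer $i$ has a valuation $v_i\in[0,1]$ and neighbors $r_i\subseteq N$. If invited, she reports a bid $v'_i\in[0,1]$ and invites a set $r'_i\subseteq r_i$, or she stays out by reporting $\nil$. She is \emph{truthful} if she reports $(v_i,r_i)$. The reports determine a directed \emph{network} rooted at $s$, whose edges are invitations and whose buyers, the \emph{participants}, are reachable from $s$.

We write $i\preccurlyeq j$, and call $i$ \emph{critical} for $j$, if every path from $s$ to $j$ contains $i$. Let $N_{-i}$ be the set of participants that can be reached without passing through $i$. Let $v^*_B$ be the highest bid in a set $B$, with $v^*_\emptyset=0$, and let $v^*$ be the highest bid of any participant.

A mechanism chooses a winner and payments, possibly at random. It is \emph{feasible} if at most one buyer wins and non-participants neither win nor exchange money. Only feasible mechanisms are considered. Buyers are risk neutral, and utility is the value received minus the net payment. The welfare $W$ is the valuation of the winner, and the revenue $u_s$ is the sum of the net payments.

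In a \emph{Sybil attack}, buyer $i$ controls a set $S$ consisting of herself and some fake identities. Each member of $S$ bids arbitrarily and may invite other members of $S$ and buyers in $r_i$. Nobody outside $S$ invites a fake identity. The attacker's utility is the total utility of $S$, where each identity values the item at $v_i$. An ordinary misreport is the case $S=\{i\}$.

\paragraph{Properties of mechanisms.} The first three properties must hold whatever the other buyers report.
\begin{itemize}
\item \textbf{IR.} A buyer who bids her valuation has non-negative expected utility, whomever she invites.
\item \textbf{IC.} No report gives a buyer more expected utility than the truthful one.
\item \textbf{SP.} No Sybil attack gives a buyer more expected utility than the truthful report.
\item \textbf{WBB.} $\E[u_s]\ge0$ for all reports.
\item \textbf{$(\epsilon,\delta)$-efficiency.} Under truthful reports, $\epsilon\,\E[W]+\delta\ge v^*$.
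\item \textbf{$(\epsilon,\delta)$-approximate revenue.} Under truthful reports, $\epsilon\,\E[u_s]+\delta$ is at least the expected revenue of every IC mechanism.
\end{itemize}

\section{The Mechanism and Its Property Analysis}\label{sec:main}

\subsection{\boldmath $f$-PDM and the Main Theorem}

A \emph{map} $f$ assigns to each network $G$ a distribution $f(G)$ over orders of its participants. It does not see the bids. It is \emph{order-preserving} if $i$ always precedes $j$ when $i\preccurlyeq j$ and $i\ne j$. We say that $f(G)$ \emph{stochastically dominates} $f(G')$ for $i$, written $f(G)\succeq_i f(G')$, if for every set $A$ of other buyers the event
\[
\text{all predecessors of $i$ belong to $A$}
\]
is at least as likely under $f(G)$ as under $f(G')$. This relation is transitive.

\begin{definition}[\cite{pdm}]\label{def:maps}
An order-preserving map $f$ is an \emph{incentive diffusion map} if it satisfies 1) below for all $G$ and $i$. It is a \emph{Sybil-proof map} if it satisfies both 1) and 2).
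\begin{enumerate}[label=\arabic*)]
\item If $G'$ arises from $G$ by deleting some edges out of $i$, then $f(G)\succeq_i f(G')$.
\item If $G'$ arises from $G$ by deleting some buyers $j\neq i$ with $i\preccurlyeq j$, then $f(G')\succeq_i f(G)$.
\end{enumerate}
In both cases, buyers who become unreachable are dropped. (Buyer $i$ is critical for all of them.)
\end{definition}

\begin{definition}[$f$-PDM~\cite{pdm}]\label{def:pdm}
Let $G$ be the reported network.
\begin{enumerate}[label=\arabic*)]
\item Draw an order from $f(G)$. Let $h$ be its first buyer, and for $j\ne h$ let $m_j$ be the highest bid before $j$.
\item Buyer $h$ wins with probability $1-v^*+v'_h$. A buyer $j\ne h$ wins with probability $\max\{0,v'_j-m_j\}$, in which case she pays $(m_j+v'_j)/2$ and $h$ receives this amount.
\item In addition, $h$ pays $\frac12(v^*_{N_{-h}})^2$ to the seller.
\end{enumerate}
\end{definition}

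On a path the order is forced and $N_{-h}$ is empty. This special case is PDM.

\begin{theorem}[{\cite[Lemma 1 and Theorems 2, 3, 4, 6]{pdm}}]\label{thm:main}
Let $f$ be an incentive diffusion map and let $\delta\in(0,1)$.
\begin{enumerate}[label=\arabic*)]
\item $f$-PDM is feasible, WBB, IR, and IC.
\item If $f$ is a Sybil-proof map, then $f$-PDM is SP.
\item Under truthful reports $\E[W]\ge\frac12(v^*)^2$, and $f$-PDM is $(\frac1{2\delta},\delta)$-efficient.
\item Conditioned on any order whose first buyer is not critical for a given highest bidder, $f$-PDM has $(\frac1{2\delta},\delta)$-approximate revenue.
\end{enumerate}
\end{theorem}

\subsection{The Posted-Price Sale}

\begin{definition}[Sale at price $\theta$]
Let $\theta\in[0,1]$, and say that a participant \emph{accepts} if her bid is at least $\theta$.
\begin{enumerate}[label=\arabic*)]
\item Draw an order from $f(G)$ and hand the item to its first buyer $h$.
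\item The first buyer who accepts buys the item from $h$ for $\theta$. If this is $h$ herself, or if nobody accepts, $h$ keeps it.
\item If some buyer in $N_{-h}$ accepts, $h$ pays the seller a \emph{fee} of $\theta$.
\end{enumerate}
\end{definition}

Thus the seller collects the price exactly when she could have found an accepting buyer without $h$.

For an example, take the path with bids $0.2,\,0.1,\,0.4,\,1$ from~\cite{pdm}. The first buyer keeps the item if $\theta\le0.2$, the third buys it if $0.2<\theta\le0.4$, and the fourth buys it otherwise. For uniform $\theta$ these events have probabilities $0.2$, $0.2$, and $0.6$, and the two sales have mean prices $0.3$ and $0.7$. This is the outcome of PDM, and the agreement is general.

\begin{lemma}\label{lem:price}
Fix the reports and the order. If $\theta$ is uniform on $[0,1]$, every buyer has the same winning probability and the same expected net payment in the sale as in $f$-PDM.
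\end{lemma}

\begin{proof}
A buyer $j\ne h$ wins, and pays $\theta$ to $h$, exactly when $m_j<\theta\le v'_j$. This interval has length $\max\{0,v'_j-m_j\}$ and, if it is non-empty, midpoint $(m_j+v'_j)/2$. Buyer $h$ keeps the item when $\theta\le v'_h$ or $\theta>v^*$, which has probability $v'_h+1-v^*$. The expected fee is $\int_0^{v^*_{N_{-h}}}\theta\,d\theta=\frac12(v^*_{N_{-h}})^2$. \qed
\end{proof}

So expected utilities, welfare, and revenue under $f$-PDM are averages over $\theta$ of those in the sale. The sale gives the item to exactly one participant and never costs the seller money. Hence $f$-PDM is feasible and WBB. Moreover, it suffices to prove IR, IC, and SP for the sale at each fixed price.

\subsection{Individual Rationality, Incentive Compatibility, and Sybil-proofness}\label{sec:inc}

Fix $\theta$, a buyer $i$, and the reports of the others. We may assume that $i$ is invited, since otherwise her utility is $0$ whatever she does. Let $G$ be the network when she is truthful, and let $R$ be the set of her \emph{rivals}, the other participants of $G$ who accept. Put
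\[
a=\max\{0,\,v_i-\theta\},\qquad
b=\begin{cases}
\min\{v_i,\theta\}, & \text{if } R=\emptyset,\\
\theta, & \text{if } R\ne\emptyset \text{ and } R\cap N_{-i}=\emptyset,\\
0, & \text{if } R\cap N_{-i}\ne\emptyset.
\end{cases}
\]
These non-negative numbers are her gain from a chance to buy and her bonus for being first. They depend neither on her report nor on the order.

\begin{lemma}\label{lem:key}
Suppose that $i$ participates, with any report or Sybil attack. For every order that $f$ can draw on the resulting network, her utility in the sale satisfies
\begin{equation}\label{eq:key}
u_i\;\le\; a\cdot\ind[\text{no rival precedes } i]\;+\;b\cdot\ind[i\text{ is first}].
\end{equation}
Equality holds if she is truthful.
\end{lemma}

\begin{proof}
A path from $s$ first meets the set $S$ of her identities at $i$, and it can leave $S$ only for a buyer in $r_i$. Hence $N_{-i}$ is the same as in $G$, and every accepting participant outside $S$ is a rival. Also, $i$ is critical for her fake identities and so precedes them.

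Suppose that $i$ is not first. Then no member of $S$ is first, so she gets $v_i-\theta$ if one of them buys the item and $0$ otherwise. None of them can buy if a rival precedes $i$. If no rival precedes her, she gets at most $a$, and exactly $a$ if she is truthful.

Suppose that $i$ is first. Payments inside $S$ cancel. Before the fee, she gets $v_i$ if the item stays in $S$ and $\theta$ if a rival buys it. This is $v_i$ if $R=\emptyset$. Otherwise it is at most $\max\{v_i,\theta\}$, with equality if she is truthful. The fee is due exactly when $R\cap N_{-i}\ne\emptyset$. In the three cases that define $b$, her utility is therefore at most $v_i$, $\max\{v_i,\theta\}$, and $\max\{v_i,\theta\}-\theta$, respectively, with equality if she is truthful. In each case this value is $a+b$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, parts 1 and 2]
By Lemma~\ref{lem:key}, a truthful buyer has non-negative utility, so staying out does not help her. A buyer who bids $v_i$ and invites only $r'_i$ fares exactly as a truthful buyer with neighbors $r'_i$. This gives IR.

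Both events in~\eqref{eq:key} say that all predecessors of $i$ belong to a fixed set, namely the complement of $R$ and the empty set. Now take expectations over the order. Since $a,b\ge0$, a deviation that produces a network $G'$ is unprofitable whenever $f(G)\succeq_i f(G')$.

For an ordinary misreport, this relation is condition 1) of Definition~\ref{def:maps}, which proves IC. For a Sybil attack, delete the fake identities from $G'$. The resulting network $G''$ is also obtained from $G$ by deleting some edges out of $i$. If $f$ is a Sybil-proof map, conditions 1) and 2) give $f(G)\succeq_i f(G'')\succeq_i f(G')$, which proves SP. \qed
\end{proof}

\subsection{Approximate Efficiency and the Seller's Revenue}

\begin{proof}[of Theorem~\ref{thm:main}, parts 3 and 4]
Let the reports be truthful. If $\theta\le v^*$, somebody accepts, so the winner values the item at $\theta$ or more. Thus
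\begin{equation}\label{eq:welfare}
\E[W]\;\ge\;\int_0^{v^*}\theta\,d\theta\;=\;\tfrac12(v^*)^2 .
\end{equation}
We finish as in~\cite{pdm}. Part 3 follows from the inequality
\begin{equation}\label{eq:amgm}
\frac1{2\delta}\cdot\frac{x^2}{2}+\delta\;\ge\; x,
\end{equation}
which is $(x-2\delta)^2\ge0$. In part 4, a highest bidder lies in $N_{-h}$, so the revenue is $\frac12(v^*)^2$. In any IC mechanism truthful buyers have non-negative expected utility, because they could stay out. Its expected revenue is therefore at most its expected welfare, and hence at most $v^*$. Applying~\eqref{eq:amgm} again completes the proof of the theorem. \qed
\end{proof}

\subsection{Two Sybil-proof Maps}

For completeness, we check that the theorem applies to the two maps proposed in~\cite{pdm}, by essentially the argument given there. The \emph{breadth-first map} lists the buyers by their distance from $s$ and orders each layer uniformly at random. The \emph{generalized breadth-first map} repeatedly lists a uniformly random unlisted buyer among those invited by $s$ or by a listed buyer.

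\begin{proposition}[\cite{pdm}]
Both maps are Sybil-proof maps.
\end{proposition}

\begin{proof}
Both maps list a buyer only if she is invited by $s$ or by an earlier buyer. So some path from $s$ to her runs through earlier buyers only, and the maps are order-preserving. Both can be run so that a buyer's invitations are read only after she is listed. Until $i$ is listed, they then read only invitations of $s$ and of buyers in $N_{-i}$, which all point into $N_{-i}\cup\{i\}$. Neither deletion in Definition~\ref{def:maps} affects these invitations. Hence neither changes the distribution of the predecessors of $i$. \qed
\end{proof}

Restricting to paths, we obtain that PDM is SP~\cite[Theorem 1]{pdm}.

\section{Variants and Multi-Unit Diffusion Auctions}\label{sec:var}

\subsection{Other Price Distributions}

Section~\ref{sec:inc} holds price by price, so any distribution of $\theta$ that is independent of the reports and the order may be used. A density proportional to $1/\theta$ is familiar from pricing without priors~\cite{bs}. It gives a different mechanism, which depends on $\delta$ and has a smaller factor than $\frac1{2\delta}$.

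\begin{corollary}
Let $f$ be an incentive diffusion map and fix $\delta\in(0,1)$. The sale at a random price with density $1/(\theta\ln\frac1\delta)$ on $[\delta,1]$ is IR, IC, WBB, and $(\ln\frac1\delta,\delta)$-efficient. It is SP if $f$ is a Sybil-proof map.
\end{corollary}

\begin{proof}
Only efficiency needs an argument, and it is trivial if $v^*\le\delta$. Otherwise, the reasoning behind~\eqref{eq:welfare} gives $\ln\frac1\delta\cdot\E[W]\ge\int_\delta^{v^*}d\theta=v^*-\delta$. \qed
\end{proof}

\subsection{Collusion-proofness}

From now on, $f$ is the breadth-first map. We realize it by drawing a uniformly random ranking of $N$ and sorting the participants by the pair (distance from $s$, rank).

A \emph{cartel} is a set $C$ of buyers who have a common valuation and induce a connected subgraph. Each member $j$ may stay out, or bid arbitrarily and invite any subset of $r_j\cup C$. The modified mechanism of~\cite{pdm} replaces $N_{-h}$ in Definition~\ref{def:pdm} by the set $O_h$ of participants outside the component of $h$ in $G-s$. Edge directions are ignored for connectivity. Lemma~\ref{lem:price} holds with the same replacement in the sale. Zhang et al.\ assume that all buyers can participate, and we use this assumption for the cartel.

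\begin{proposition}[{\cite[Theorem 5]{pdm}}]
Fix the reports outside a cartel $C$, and suppose that all its members participate when they are truthful. In the modified mechanism, no joint deviation increases their total expected utility.
\end{proposition}

\begin{proof}
Fix $\theta$ and the ranking. Under truthful play, let $i$ be the earliest member of $C$ and let the rivals be the accepting participants outside $C$. Define $a$ and $b$ as before, with $O_i$ in place of $N_{-i}$. As in Lemma~\ref{lem:key}, the truthful cartel earns the right side of~\eqref{eq:key}.

A deviation adds no participants, and it does not alter a path before that path first meets $C$. So no member's (distance, rank) pair drops below the truthful pair of $i$. The predecessors of $i$ have shortest paths that avoid $C$, so they still precede every member. If $i$ was not first, the cartel therefore earns at most $a$, and it earns nothing if a rival preceded $i$.

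If $i$ was first, the truthful payoff is $a+b$. A deviation after which no member is first earns at most $a$. One after which a member is first earns at most $a+b$, as in Lemma~\ref{lem:key}: the components not containing $C$ are unchanged, so a fee that was due is still due. \qed
\end{proof}

\subsection{Multi-Unit PDM}

Suppose that there are $m$ identical items and that each buyer wants one. Welfare is now the sum of the winners' valuations. MUPDM~\cite{pdm} draws a breadth-first order and makes its first $\min\{m,|r_s|\}$ buyers the heads of separate paths, where $|r_s|$ counts participants only. Every later buyer is appended to a path chosen uniformly and independently. Steps 2) and 3) of Definition~\ref{def:pdm} are then run on each path $P$, with $P\cap N_{-h}$ in place of $N_{-h}$.

\begin{proposition}[{\cite[Theorems 7 and 8]{pdm}}]
MUPDM is IR, IC, and WBB. Suppose that $|r_s|\ge m$, that the reports are truthful, and that $A$ consists of $m$ participants with the highest valuations. Then, for all $\delta\in(0,1)$,
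\[
\frac{e}{2(e-1)\delta}\,\E[W]+m\delta\;\ge\;\sum_{i\in A}v_i .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:price} and linearity of expectation, we may run the sale on all paths at one uniform price $\theta$. WBB is then clear. Fix $\theta$, the ranking, and a choice of path for each buyer in $N$ who is not a head. As long as $i$ participates, her report does not affect which path she joins, her predecessors on it, or $N_{-i}$. A misreport also adds nobody to her path. The proof of Lemma~\ref{lem:key} thus applies to this path, and both indicators in~\eqref{eq:key} are independent of her report. This gives IR and IC.

For welfare, fix only $\theta$ and the order. Suppose that $n_\theta\le m$ members of $A$ accept, and that $x$ of them are heads. The expected number of paths containing none of them is
\[
(m-x)\left(1-\tfrac1m\right)^{n_\theta-x}\;\le\; m\,e^{-n_\theta/m}.
\]
By concavity, the expected number of remaining paths is at least $m(1-e^{-n_\theta/m})\ge(1-\frac1e)n_\theta$. Each of these contributes at least $\theta$ to the welfare. Hence
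\[
\E[W]\;\ge\;\Bigl(1-\frac1e\Bigr)\int_0^1\theta\,n_\theta\,d\theta\;=\;\Bigl(1-\frac1e\Bigr)\sum_{i\in A}\frac{v_i^2}{2},
\]
and the claim follows by applying~\eqref{eq:amgm} to each $v_i$. \qed
\end{proof}

We do not treat the separate mechanism SP-MUPDM of~\cite{pdm}.

\section{Conclusions and Future Work}\label{sec:con}

In expectation, $f$-PDM is a posted-price sale with a uniform price. At a fixed price, a truthful buyer cares about only two features of the order: whether she comes before all her rivals, and whether she comes first. The conditions on $f$ ensure that no deviation makes either event more likely, which accounts for the incentive guarantees of Zhang et al.

Two questions are left open here. The first is whether the factor $\ln\frac1\delta$ is optimal among IR, IC, and WBB diffusion mechanisms. This is a quantitative form of the question about $(\epsilon,0)$-efficiency raised in~\cite{pdm}. The second is whether a common random price also gives simple mechanisms when buyers demand several items.

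\end{document}
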